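\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Pn}{P^{\mathrm{near}}_{\tau}}
\newcommand{\Pf}{P^{\mathrm{far}}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE\textbf{Closing the Circle: Which Time Series Admit a\\[3pt] Leave-a-Window-Out Jackknife?}}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
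For exchangeable data, out-of-sample stability makes the jackknife a valid method of predictive inference. Its analogue for time series is the leave-a-window-out (LWO) method, which is valid under the analogous stability condition whenever the data embeds into a cyclically exchangeable sequence. Sufficient conditions for such an embedding are known. It has not been known which kinds of dependence the method tolerates, or whether mixing is enough.

We give a necessary and sufficient condition within a class that includes all discrete stationary series and all stationary vector series observed with continuous noise. In this class, LWO is asymptotically valid for all stable algorithms and all growing sublinear windows if and only if the series is a mixture of $\beta$-mixing processes, and the same condition characterizes cyclic embeddability. For a $\beta$-mixing series in the class and a fixed window, the cyclic embedding coefficient converges exactly to the $\beta$-mixing coefficient, and the worst-case miscoverage is exactly a Neyman--Pearson power. Outside the class, no rate of mixing suffices. We construct a real-valued series, mixing at any prescribed rate, whose embedding coefficient tends to one for every sublinear window. On this series a stable algorithm drives the coverage to $(1-2\alpha)/(2-2\alpha)$, which is $4/9$ at the nominal level $90\%$. This value is the exact worst case.
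\end{abstract}

\section{Introduction}

The theory of the jackknife asks one thing of the data and one thing of the algorithm. The data must be exchangeable, and the prediction at the test point must rarely change much when one training point is removed. These two conditions give approximate coverage without any sample splitting \citep{barber2021}. For infinite sequences, de Finetti's theorem says precisely which data qualify, namely the mixtures of i.i.d.\ sequences.

One would like an equally complete picture for time series. \citet{jiang2026} showed that the ordinary jackknife can undercover badly under mild dependence. They proposed the leave-a-window-out (LWO) method, which also withholds the $\tau$ observations that follow each calibration point. The corresponding demand on the algorithm is stability to the removal of one random block. This paper asks what the corresponding demand on the data is: for which stationary series is LWO valid for every stable algorithm?

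\subsection{Using cyclic embeddings to analyze the jackknife}

\citet{jiang2026} analyze LWO by adding $\tau$ fictitious observations, so that the sample closes up into a circle with a rotation-invariant law. Their \emph{cyclic embedding coefficient} $\rho_\tau$ is the total variation cost of doing so, and LWO is valid when it is small. They bound $\rho_\tau$ for series that are both $\beta$-mixing and approximately Markovian. For series that are only $\beta$-mixing, they obtain coverage from a stronger requirement on the algorithm, namely stability to the removal of two blocks.

Three questions remain. Is $\beta$-mixing needed, or would a weaker notion of dependence do? Is $\rho_\tau$ a new measure of dependence, or a familiar one in disguise? Are the Markov and two-block assumptions artifacts of the proofs? We answer all three.

\subsection{Three motivating examples}

First, let $X_{i+1}=(X_i+e_{i+1})/2$, where the $e_i$ are fair bits \citep{andrews1984}. Correlations decay geometrically, yet $X_i=2^jX_{i+j} \bmod 1$. Any observation after the window therefore reveals everything inside it, while the test point has no later observation to exploit. We show that a leak of this kind occurs in \emph{every} ergodic series that is not $\beta$-mixing.

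Second, consider $d$ independent Gaussian AR(1) series with coefficient $a\in(0,1)$. Here the leak fades as the window grows. We determine its exact worst-case effect on coverage, and find that the window must have length about $\log d/(2\log(1/a))$.

Third, imagine that a long stretch of the series stores a secret, encoded so that it survives the erasure of any one block. The two sides of every gap can still be almost independent, because one uniformly distributed secret looks like noise. A predictor that decodes the secret is stable. However, it sees the two surviving pieces in one order at test time and in the opposite order during calibration. We turn this asymmetry into a counterexample in which essentially nothing leaks across the window, and LWO fails nonetheless.

\subsection{Related work}

\paragraph{Predictive inference and cross-validation under dependence.}
Leaving out neighboring observations goes back at least to \citet{burman1994}, and \citet{chernozhukov2018} use cyclic block permutations for conformal inference. Split conformal prediction is robust under $\beta$-mixing \citep{oliveira2024,barber2026} and under functional dependence conditions \citep{zhai2026}. \citet{nakul2026} apply LWO to the estimation of test error and related functionals, assuming $\beta$-mixing, a Marton coupling and bounded differences. \citet{li2026} uses $\beta$-mixing to bound the leakage of general validation schemes. The closest work to ours is that of \citet{jiang2026}, whose guarantees are sufficient conditions only.

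\paragraph{Sources of our tools.}
Closing a path with a conditional bridge and rotating it at random is the device behind Proposition~2 of \citet{jiang2026}. We refine it into a comparison of experiments in the sense of \citet{blackwell1953}. Our counting lemma follows the pairwise comparison arguments of \citet{barber2021}, and the proof of Theorem~\ref{thm:general}(a) uses the block switch of \citet{barber2026}. The counterexample is built from the additive form of secret sharing \citep[cf.][]{shamir1979}. Sums modulo an integer were used by \citet{bian2023} to defeat training-conditional coverage for i.i.d.\ data. Passing from a line to a cycle has also been studied for particular finitely dependent processes \citep{holroyd2018,bancal2021}, for which it succeeds.

\section{General setting}

Throughout, $Z=(Z_i)_{i\in\mathbb Z}$ is a stationary process in a standard Borel space $\cZ$, and $\bZ=Z_{1:n+1}$ is the sample, with test point $Z_{n+1}$. We fix $\alpha\in(0,1)$, consider windows $1\le\tau<n$, and write $N=n+1+\tau$ and $[n]=\{1,\dots,n\}$.

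\subsection{The LWO method, stability and cyclic embedding}

A \emph{rule} is a measurable score $S(z;D)\in\mathbb R$ that is symmetric in the finite training set $D$. The standard example is the absolute residual $S((x,y);D)=|y-\widehat f_D(x)|$ of a symmetric regression algorithm. Predictors with memory are covered by \emph{lifting}, that is, by taking $Z_i=W_{i-L:i}$ for a raw series $W$. The LWO scores are
\[
s_k=S\bigl(Z_k;Z_{[n]\setminus\{k,\dots,k+\tau\}}\bigr)\quad(k\in[n]),\qquad s_{n+1}=S(Z_{n+1};Z_{[n]}).
\]
With inflation $t\ge0$, the LWO prediction set fails to cover on the event
\[
\Miss=\bigl\{s_{n+1}>\mathrm{Quantile}_{1-\alpha}(s_1,\dots,s_n)+t\bigr\},
\]
where the quantile is the order statistic of rank $\lceil(1-\alpha)n\rceil$. The next two definitions are those of \citet{jiang2026}.

\begin{definition}[Stability]\label{def:stab}
A rule is $(\nu,t)$-stable if, for an independent $K\sim\mathsf{Unif}\{-\tau,\dots,n-\tau-1\}$,
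\[
\PP\Bigl\{\bigl|S\bigl(Z_{n+1};Z_{[n]\setminus\{K+1,\dots,K+\tau+1\}}\bigr)-s_{n+1}\bigr|>t\Bigr\}\le\nu .
\]
\end{definition}

\begin{definition}[Cyclic embedding coefficient]
A random element of $\cZ^N$ is cyclically exchangeable if its law is invariant under rotation. The coefficient $\rho_\tau(\bZ)$ is the infimum of $\tv(\bZ,\widetilde Z_{1:n+1})$ over cyclically exchangeable $\widetilde Z\in\cZ^N$.
\end{definition}

A \emph{stable sequence} consists of a $(\nu_n,t_n)$-stable rule for each $n$, used with inflation $t_n$, where $\nu_n\to0$. For a fixed process and window, the worst-case limiting miscoverage is
\[
\Err_\tau(\alpha)=\sup_{\text{stable sequences}}\ \limsup_{n\to\infty}\PP(\Miss).
\]
A sequence of windows is \emph{admissible} if $\tau_n\to\infty$ and $\tau_n/n\to0$.

\subsection{Near pairs and far pairs}

Let $\Theta$ be the ergodic component of $Z$, that is, its conditional law given the invariant $\sigma$-field. By the ergodic theorem, $\Theta$ is almost surely a function of $Z_{\le0}$. Let $Z'$ be a conditionally independent copy of $Z$ given $\Theta$. On triples $(\theta,u,v)$, with $u=(\dots,u_{-1},u_0)$ and $v=(v_1,v_2,\dots)$, define
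\[
\Pn=\mathrm{Law}(\Theta,Z_{\le0},Z_{\ge\tau+1}),\qquad \Pf=\mathrm{Law}(\Theta,Z_{\le0},Z'_{\ge1}).
\]
The first law describes a calibration point together with the data that follows its window. The second describes the test point together with the distant beginning of the sample.

\begin{definition}[Mixing coefficient and power curve]
Set $\bb(\tau)=\tv(\Pn,\Pf)$ and
\[
R_\tau(a)=\sup\bigl\{\Pf\varphi:\ 0\le\varphi\le1,\ \ \Pn(\varphi\mid\Theta)\le a\text{ almost surely}\bigr\}.
\]
\end{definition}

For an ergodic process, $\bb(\tau)$ is the usual coefficient $\beta(\tau)$ across a gap of $\tau$ points, and $R_\tau(\alpha)$ is the power of the best level-$\alpha$ test of ``near'' against ``far''. In general, $\bb(\tau)$ is the average of $\beta(\tau)$ over the ergodic components. Thus $\bb(\tau)\downarrow0$ exactly when $Z$ is a \emph{mixture of $\beta$-mixing processes}, and exchangeable sequences have $\bb\equiv0$. The function $R_\tau$ is concave, hence continuous on $(0,\infty)$, and
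\begin{equation}\label{eq:R}
\alpha+\min(\alpha,1-\alpha)\,\bb(\tau)\le R_\tau(\alpha)\le\alpha+\bb(\tau).
\end{equation}
For the first inequality, take $\varphi=\alpha+\min(\alpha,1-\alpha)(\one_E-\Pn(E\mid\Theta))$, where $E$ is a set with $\Pf(E)-\Pn(E)=\bb(\tau)$.

\subsection{Overview of results}

The answer depends on a regularity property that we call \emph{locality}, which is automatic for discrete data and for noisy data. Theorem~\ref{thm:finite} gives finite-sample bounds, and Theorem~\ref{thm:exact} shows that they are asymptotically exact. Corollary~\ref{cor:iff} is the resulting characterization. Theorem~\ref{thm:general} determines what happens without locality. For series that are mixing in the weak, ergodic-theoretic sense, the results can be summarized as follows, where we let $n\to\infty$ and then $\tau\to\infty$.

\begin{center}
\begin{tabular}{lcl}
Series & Worst-case coverage & Result\\ \hline
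$\beta$-mixing and local & $1-\alpha$ & Theorem~\ref{thm:exact}\\
$\beta$-mixing, least favorable ($\alpha<1/2$) & $(1-2\alpha)/(2-2\alpha)$ & Theorem~\ref{thm:general}\\
not $\beta$-mixing & $0$ & Proposition~\ref{prop:zero}
\end{tabular}
\end{center}

Section~\ref{sec:proofs} contains the proofs, and Appendix~\ref{app} contains the supporting results.

\section{Theoretical results}

\subsection{Preliminary setup}

\subsubsection{Locality}

For $m\ge1$ and $1\le M\le M'\le\infty$, let $\kappa_{m,M}$ be the conditional law of $Z_{1:m}$ given $\Theta$ and the $M$ observations on each side of this block. Put
\[
\gamma_m(M,M')=\EE\,\tv(\kappa_{m,M},\kappa_{m,M'}).
\]
By convexity, $\gamma_m(M,M')\le\gamma_m(M,\infty)$.

\begin{definition}[Locality]
The process $Z$ is local if $\gamma_m(M,\infty)\to0$ as $M\to\infty$, for every $m$.
\end{definition}

Locality does not require the dependence to be weak, as the following examples show.

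\begin{proposition}\label{prop:local}
\textup{(a)} The process $Z$ is local in each of the following cases: $\cZ$ is countable; $Z_i=W_i+e_i\in\mathbb R^d$, with $W$ stationary and $(e_i)$ an independent i.i.d.\ sequence having a density; $Z$ is Markov of finite order. Lifting preserves locality.

\textup{(b)} If $\cZ$ is finite and $m,s\ge1$ are integers, then $\gamma_m(2^{j-s},2^j)\le2^{-s}$ for all but at most $\frac12 s4^s m\log|\cZ|$ integers $j\ge s$.
\end{proposition}

\subsubsection{Tags}

A symmetric rule on a small alphabet sees only counts. With continuous covariates and memory, it can instead reassemble consecutive observations by matching their overlaps. To state lower bounds that do not depend on this distinction, we define the \emph{tagged} version of $Z$ as $(Z_i,\xi_{i-1},\xi_i)_{i\in\mathbb Z}$, where $(\xi_i)$ is an independent i.i.d.\ uniform sequence on $[0,1]$. This amounts to adding one pure-noise covariate and its lag.

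The product of an ergodic process and an independent i.i.d.\ process is ergodic. Moreover, since $\tau\ge1$, the tags have the same law under $\Pn$ and $\Pf$. Tagging therefore changes none of $\bb(\tau)$, $R_\tau$ and $\gamma_m$.

Given a tagged evaluation point $z$ and training set $D$, a symmetric rule can almost surely split $D\cup\{z\}$ into maximal \emph{runs} of consecutive observations, each in temporal order. We call the run containing $z$ the \emph{own run}. The tags do not say in which order the runs occurred.

\subsection{Guarantees when $Z$ is local}

\subsubsection{A finite-sample bound and its exact limit}

\begin{theorem}\label{thm:finite}
Let $Z$ be stationary, and let $m,M\ge1$ satisfy $m+2M\le n+1$. Put $\delta=\bb(m)+\gamma_m(M,n)$ and $\epsilon=(\tau+m+2M)/N$. Then
\[
\rho_\tau(\bZ)\le\bb(\tau)+\delta+\epsilon,
\]
and every $(\nu,t)$-stable rule satisfies
\[
\PP(\Miss)\le R_\tau\bigl(\alpha+2\epsilon+2\nu^{1/3}\bigr)+\delta+\nu^{1/3}.
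\]
\end{theorem}

The integers $m$ and $M$ appear only in the analysis. For a local mixture of $\beta$-mixing processes, they can be chosen so that $\delta$ and $\epsilon$ vanish as $n\to\infty$, even with $\tau$ fixed. For finite alphabets, Proposition~\ref{prop:local}(b) bounds the number of dyadic sample sizes at which the locality term can be large, uniformly over all processes. The terms that remain in the limit are exact.

\begin{theorem}\label{thm:exact}
Fix $\tau\ge1$ and a stationary process $Z$.

\textup{(a)} We have $\limsup_n\rho_\tau(\bZ)\ge\bb(\tau)/2$. If $Z$ is local and $\beta$-mixing, then
\[
\lim_{n\to\infty}\rho_\tau(\bZ)=\beta(\tau).
\]

\textup{(b)} For the tagged version of $Z$, we have $\Err_\tau(\alpha)\ge R_\tau(\alpha)$. If $Z$ is local and is a mixture of $\beta$-mixing processes, then
\[
\Err_\tau(\alpha)=R_\tau(\alpha).
\]
\end{theorem}

These identities hold for each individual process. The first identifies the coefficient of \citet{jiang2026} with the classical one. The second says that the most harmful thing a stable algorithm can do is to run the Neyman--Pearson test for dependence across the window.

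\paragraph{Example: Gaussian autoregression.}
Let $Z_i\in\mathbb R^d$ have independent standard AR(1) coordinates with coefficient $a\in(0,1)$. By the Markov property, $R_\tau(\alpha)$ is the power for testing correlation $a^{\tau+1}$ against correlation zero from $d$ Gaussian pairs. If $d,\tau\to\infty$ with $\sqrt d\,a^{\tau+1}\to c$, local asymptotic normality gives $R_\tau(\alpha)\to\Phi(\Phi^{-1}(\alpha)+c)$. The transition to nominal coverage thus occurs at $\tau=\log d/(2\log(1/a))+O(1)$. \hfill$\clubsuit$

\subsubsection{A necessary and sufficient condition}

\begin{corollary}\label{cor:iff}
For a local stationary process $Z$ and any $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $Z$ is a mixture of $\beta$-mixing processes.
\item[\textup{(ii)}] $\rho_{\tau_n}(\bZ)\to0$ for every admissible sequence of windows.
\item[\textup{(iii)}] On the tagged data, $\limsup_n\PP(\Miss)\le\alpha$ for every admissible sequence of windows and every stable sequence of rules.
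\end{enumerate}
Each of \textup{(ii)} and \textup{(iii)} implies \textup{(i)} even without locality.
\end{corollary}

The equivalence of (i) and (ii) is a de Finetti theorem for cyclic embedding, with $\beta$-mixing processes in the role of i.i.d.\ sequences. The implication from (i) to (iii) applies in particular to rules that ignore the tags. It gives asymptotic validity for all discrete or noisy $\beta$-mixing series, with no Markov assumption and no two-block stability.

Could two-block stability compensate for a lack of $\beta$-mixing? Recall that $Z$ is \emph{mixing in the ergodic sense} if any two fixed events become independent as one of them is shifted to infinity. This class includes all strongly mixing processes and all causal functions of i.i.d.\ innovations.

\begin{proposition}\label{prop:zero}
Suppose $Z$ is mixing in the ergodic sense but not $\beta$-mixing. For every $\tau\ge1$ and $\eta>0$, there is a rule on the tagged data whose LWO coverage, with $t=0$, tends to zero. For large $n$, its test score is unchanged with probability at least $1-\eta$ when one or two independent, uniformly placed blocks of length at most $\tau+1$ are removed.
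\end{proposition}

\subsection{What happens when $Z$ is only mixing}

Given Theorem~\ref{thm:exact}(a), one might expect locality to be a technical convenience. It cannot be dropped, however fast the process mixes.

\begin{theorem}\label{thm:general}
Let $\alpha\in(0,1/2)$.

\textup{(a)} For every stationary process and every $(\nu,t)$-stable rule,
\[
\PP(\Miss)\le\frac{1/2+\bb(\tau)+\nu+\tau/n}{1-\alpha}.
\]

\textup{(b)} For any positive numbers $b_1,b_2,\dots$, there is a stationary $[0,1]$-valued process $X$, with $\beta(\tau)\le b_\tau$ for all $\tau\ge1$, that has the following property. Set $Y_i=0$ and $Z_i=(X_i,Y_i)$. For every sequence of windows $1\le\tau_n=o(n)$,
\[
\rho_{\tau_n}(\bZ)\to1,
\]
and there are symmetric regression algorithms whose absolute residuals are $(\nu_n,0)$-stable, with $\nu_n\to0$, such that
\[
\PP(\Miss)\to\frac1{2(1-\alpha)} .
\]
\end{theorem}

Hence the Markov assumption in Corollary~1 of \citet{jiang2026} and the two-block assumption in their Corollary~2 cannot simply be removed. Their coefficient $\rho_\tau$ can be as far from $\beta(\tau)$ as is numerically possible.

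The example also bears on their question about a jackknife+ version of LWO. The direct version takes quantiles of $\widehat f_k(X_{n+1})\pm s_k$, where $\widehat f_k$ is the $k$-th LWO fit, as in \citet{barber2021}. Our proof shows that its limiting coverage is also at most $(1-2\alpha)/(2-2\alpha)$, well short of $1-2\alpha$.

\section{Proofs of main results}\label{sec:proofs}

We view $z\in\cZ^N$ as a circular sequence. For each site $i$, its \emph{rotation} at $i$ is the vector of $n+1$ consecutive entries ending at $i$. This rotation omits the sites $i+1,\dots,i+\tau$. Under a cyclically exchangeable law, the probability that the first $n+1$ entries lie in a given set equals the expected fraction of rotations in that set.

\subsection{Proof of Theorem~\ref{thm:finite}}

We construct one Markov kernel $\mathsf K$ that maps $\Pn$ approximately to a cyclic law, and $\Pf$ approximately to the law of the data.

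\paragraph{Step 1: A cyclic law.}
Append to $Z_{1:N-m}$ a block of $m$ points drawn from $\kappa_{m,M}$, using the last $M$ points as the left neighborhood and the first $M$ points as the right neighborhood. Rotate the resulting circular sequence uniformly at random. Given $\Theta=\theta$, the result is cyclically exchangeable. Let $Q_\theta$ be the conditional law of its first $n+1$ entries, and let $Q$ be their unconditional law.

\paragraph{Step 2: The kernel.}
Given $(\theta,u,v)$, draw $k$ uniformly from $\{M,\dots,n+1-m-M\}$ and set $j=n+1-m-k$. The kernel outputs
\[
(v_{1:j},\,B,\,u_{1-k:0}),\qquad B\sim\kappa_{m,M}(\,\cdot\mid\theta,\ v_{j-M+1:j},\ u_{1-k:M-k}).
\]

Under $\Pn$, the points $u_{1-k:0}$, the $\tau$ unobserved points and $v_{1:j}$ form a stretch of the process of length $N-m$. The block $B$ closes this stretch exactly as in Step~1. By stationarity, the output is distributed as the rotation of the closed sequence that starts at position $k+\tau+1$. As $k$ varies, all but $\tau+m+2M-1$ of the $N$ rotations occur. Therefore, for almost every $\theta$,
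\begin{equation}\label{eq:near}
\tv\bigl(\mathsf K\Pn(\cdot\mid\theta),\,Q_\theta\bigr)\le\epsilon .
\end{equation}

Under $\Pf$ and for fixed $k$, the triple $(\theta,v_{1:j},u_{1-k:0})$ is within $\bb(m)$ of $(\Theta,Z_{1:j},Z_{j+m+1:n+1})$ in total variation. Redrawing $Z_{j+1:j+m}$ from $\kappa_{m,n}$ would preserve the law of $\bZ$, and using $\kappa_{m,M}$ instead costs at most $\gamma_m(M,n)$. Averaging over $k$ gives
\begin{equation}\label{eq:far}
\tv\bigl(\mathsf K\Pf,\,\mathrm{Law}(\bZ)\bigr)\le\delta .
\end{equation}
By data processing, $\tv(\mathsf K\Pn,\mathsf K\Pf)\le\bb(\tau)$. The triangle inequality now bounds $\tv(\mathrm{Law}(\bZ),Q)$, and proves the first claim.

\paragraph{Step 3: Coverage.}
Let $G\subseteq\cZ^{n+1}$ be the set of samples for which at most a fraction $\nu^{2/3}$ of the $n$ deletions in Definition~\ref{def:stab} move the test score by more than $t$. Markov's inequality gives $\PP(\bZ\notin G)\le\nu^{1/3}$. By Lemma~\ref{lem:count} in the appendix,
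\[
Q_\theta(\Miss\cap G)\le\alpha+2\nu^{1/3}+\epsilon .
\]
By \eqref{eq:near}, the test $\varphi=\mathsf K(\Miss\cap G\mid\cdot)$ therefore has conditional level at most $\alpha+2\nu^{1/3}+2\epsilon$ under $\Pn$. Hence $\Pf\varphi\le R_\tau(\alpha+2\nu^{1/3}+2\epsilon)$. Finally, \eqref{eq:far} gives $\PP(\Miss)\le\Pf\varphi+\delta+\nu^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pfexact}

Both upper bounds follow from Theorem~\ref{thm:finite} and the continuity of $R_\tau$, on letting $n$, $M$ and $m$ tend to infinity in that order. We turn to the lower bounds.

Let $\mathcal C$ be the algebra of finite unions of rectangles $\{u\in A\}\cap\{v\in B\}$, where $A$ and $B$ depend on finitely many coordinates. Under both $\Pn$ and $\Pf$, the variable $\theta$ is almost surely the same function of $u$. Every event can thus be approximated by members of $\mathcal C$ under both laws at once.

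Fix $E\in\mathcal C$ depending only on $u_{1-M:0}$ and $v_{1:M}$. For $\bw\in\cZ^{n+1}$, define
\begin{align*}
H&=\{\bw:(w_{\le n+1},w_{\ge1})\in E\},\\
F(\bw)&=\tfrac1n\,\#\{k:\ M\le k\le n-\tau-M,\ (w_{\le k},w_{\ge k+\tau+1})\in E\}.
\end{align*}
The event $H$ compares the end of the sample with its beginning, while $F$ makes the same comparison across interior gaps. The ergodic theorem gives
\begin{equation}\label{eq:erg}
F(\bZ)\to\Pn(E\mid\Theta)\ \text{ a.s.},\qquad \frac1T\sum_{n\le T}\PP(Z_{1:n+1}\in H)\to\Pf(E).
\end{equation}
For the second limit, it suffices to take a rectangle and note that the averages of $\one\{Z_{\le n+1}\in A\}$ converge to $\PP(Z_{\le0}\in A\mid\Theta)$.

\paragraph{Proof of (a).}
For a circular sequence, let $F^\circ$ be the fraction of its rotations that lie in $H$. Every rotation $\bw$ satisfies $|F(\bw)-F^\circ|\le C/n$, where $C$ depends only on $M$ and $\tau$. So if $Q$ is the law of the first $n+1$ entries of any cyclically exchangeable sequence, then for all $p\ge0$,
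\[
Q(H)\le Q F+C/n,\qquad Q(H\cap\{F\le p\})\le p+C/n .
\]
The first inequality gives $2\rho_\tau(\bZ)\ge\PP(\bZ\in H)-\EE F(\bZ)-C/n$. By \eqref{eq:erg}, it follows that $2\limsup_n\rho_\tau(\bZ)\ge\Pf(E)-\Pn(E)$.

If $Z$ is $\beta$-mixing, then $\Theta$ is constant and $\PP(\bZ\in H)\to\Pf(E)$. The second inequality then gives $\liminf_n\rho_\tau(\bZ)\ge\Pf(E)-p$ for every $p>\Pn(E)$. Taking the supremum over $E\in\mathcal C$ proves both lower bounds.

\paragraph{Proof of (b).}
Fix $\alpha'\in(0,\alpha)$ and a test $\varphi$ of conditional level $\alpha'$ for the untagged process. For the tagged process, the event $\{\xi_0\le\varphi\}$ has the same level and power. Choose $E\in\mathcal C$ whose symmetric difference with this event has probability at most $\eta$ under both laws. By Markov's inequality,
\begin{equation}\label{eq:approx}
\Pf(E)\ge\Pf\varphi-\eta,\qquad \PP\{\Pn(E\mid\Theta)\ge\alpha\}\le\frac{\eta}{\alpha-\alpha'} .
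\end{equation}

Define a rule as follows. Let $u$ be the own run. Let $v$ be the other run if there is exactly one other, and let $v$ be the own run otherwise. Return $\one\{(u,v)\in E\}$, or return $0$ if either run has fewer than $M$ points.

The test score is $\one\{\bZ\in H\}$. Removing a block with $M\le K\le n-\tau-M$ does not change it, since the other run still starts at time~$1$. The rule is therefore $((2M+\tau)/n,0)$-stable. The fraction of calibration scores equal to one is $F(\bZ)$, so $\Miss$ occurs whenever $\bZ\in H$ and $F(\bZ)\le\alpha$. By \eqref{eq:erg} and \eqref{eq:approx},
\[
\Err_\tau(\alpha)\ge\Pf\varphi-\eta-\eta/(\alpha-\alpha').
\]
Let $\eta\to0$, optimize over $\varphi$, and let $\alpha'\uparrow\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Under (i), statements (ii) and (iii) follow from Theorem~\ref{thm:finite} and the bound $R_\tau(a)\le a+\bb(\tau)$. Suppose instead that (i) fails, so that $\bb(\tau)\ge c>0$ for all $\tau$.

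By Theorem~\ref{thm:exact}(a), there are increasing sample sizes $n_j\ge j^2$ at which $\rho_j(\bZ)\ge c/3$. The windows $\tau_n=j$ for $n_j\le n<n_{j+1}$ are admissible, and they violate (ii).

By Theorem~\ref{thm:exact}(b) and \eqref{eq:R}, we may instead choose $n_j$ so that, with window $j$, some rule has $\nu\le1/j$ and miscoverage at least $\alpha+\min(\alpha,1-\alpha)c/2$. Using a constant rule at all other sample sizes gives a stable sequence that violates (iii). \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

We use the following zero--one law \citep[Section~4]{bradley2005}: if a stationary process is mixing in the ergodic sense, then either $\beta(\tau)\to0$ or $\beta(\tau)=1$ for every $\tau$. We can thus find $E\in\mathcal C$ with $\Pn(E)<\alpha$ and $\Pf(E^c)<\eta/2$. Let $M$ be as in Section~\ref{sec:pfexact}.

Let the rule return $0$ if the own run $u$ and some other run $v$ both have at least $M$ points and $(u,v)\notin E$. Let it return $1$ otherwise. The test score is always $1$. The fraction of calibration scores equal to $1$ converges to $\Pn(E)<\alpha$, so the coverage tends to zero.

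After the removal of at most two random blocks, there are at most two other runs. Their starting times are independent of the data, and their distances from $n+1$ tend to infinity in probability. By mixing, the score changes with probability at most $2\Pf(E^c)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\subsubsection{Proof of part (a)}

For $k\in[n-\tau]$, let $s_k'$ be the score of $Z_{n+1}$ under the training set used for $s_k$. The pair $(s_k,s'_k)$ is a function of the stretches $Z_{1:k}$ and $Z_{k+\tau+1:n+1}$, which have lengths $k$ and $k^*=n+1-\tau-k$. At a cost of $\bb(\tau)$, we may make these stretches conditionally independent given $\Theta$. After this change, the symmetry of the rule shows that $(s_k,s_k')$ has the law of $(s'_{k^*},s_{k^*})$. For the original data, it follows that
\[
\PP(s_k'>s_k)+\PP(s'_{k^*}>s_{k^*})\le1+2\bb(\tau).
\]
On $\Miss$, at least $(1-\alpha)n$ indices satisfy $s_k<s_{n+1}-t$. Each such index has $k>n-\tau$, or $|s'_k-s_{n+1}|>t$, or $s_k'>s_k$. Taking expectations of the three counts yields
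\[
(1-\alpha)n\,\PP(\Miss)\le\tau+n\nu+n\bigl(\tfrac12+\bb(\tau)\bigr). \tag*{\qed}
\]

\subsubsection{Proof of part (b)}

\paragraph{Step 1: One layer of the process.}
A layer is specified by integers $n,\ell,\Lambda\ge2$ and a function $\psi:\mathbb T\to\{0,1,2,\dots\}$ on $\mathbb T=\mathbb R/\mathbb Z$. We require $\psi$ to be a step function with finitely many rational breakpoints. Each site $i\in\mathbb Z$ is a \emph{marker} with probability $1/\ell$ and carries a uniform \emph{key} $U_i\in\mathbb Z/\Lambda\mathbb Z$, all independently.

A \emph{segment} is an integer interval $[a,b)$ between consecutive markers $a<b$. A \emph{chain} $J$ is a union of at least three consecutive segments with total length at most $n$. A \emph{check} is a pair $(J,c)$, where $c$ is a segment of $J$ other than the first and the last. Write $J_c^-$ and $J_c^+$ for the parts of $J$ before and after $c$. The \emph{support} of the check is $J_c^-\cup J_c^+$, and its \emph{address} is the sum of the keys on its support. Two distinct checks \emph{collide} if their chains intersect and their addresses agree. A check is \emph{active} if it collides with no other.

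Independently for each chain $J$, draw a \emph{level} $h_J$ distributed as $\psi(\omega)$, with $\omega$ uniform on $\mathbb T$. Then draw \emph{targets} $\omega_{J,c}$, one for each check of $J$, independently and uniformly from $\psi^{-1}(h_J)$. Each target is marginally uniform on $\mathbb T$.

Finally, each site carries a \emph{table} $T_i:\mathbb Z/\Lambda\mathbb Z\to\mathbb T$. For each active check $(J,c)$, with address $\lambda$, draw the entries $T_i(\lambda)$ on its support uniformly subject to
\begin{equation}\label{eq:check}
\sum_{i\in J_c^+}T_i(\lambda)-\sum_{i\in J_c^-}T_i(\lambda)=\omega_{J,c}.
\end{equation}
Active checks use disjoint sets of entries, and we make these draws independently given the targets. All remaining entries are independent and uniform.

The observation at site $i$ consists of its marker indicator, key and table. This is a stationary process. By Lemma~\ref{lem:layer} in the appendix, it satisfies $\beta(1)\le3n^7/\Lambda$ and $\beta(4n)=0$.

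\paragraph{Step 2: The whole process.}
We may assume that every $b_\tau\le1$. Enumerate the countably many triples $(n,\ell,\psi)$. For the $j$-th triple, choose $\Lambda$ so that $3n^7/\Lambda\le2^{-j}\min_{\tau\le4n}b_\tau$. Let $X_i$ collect the observations at site $i$ of all these layers, drawn independently, together with tags. Total variation is subadditive over independent products, so $\beta(\tau)\le\sum_j2^{-j}b_\tau=b_\tau$. A Borel injection lets us regard $X_i$ as a point of $[0,1]$.

Now fix the windows $\tau=\tau_n$, and put $\ell=\lceil\sqrt{n\tau}\rceil$ and $g=\lceil\sqrt{n\ell}\rceil$, so that $\tau\ll\ell\ll g\ll n$. We use only the layer $(n,\ell,\psi)$, for a function $\psi$ chosen below.

The \emph{core} of a run is the union of the segments whose two delimiting markers both lie in the run. Let $J$ be the core of $[n+1]$. With probability tending to one, the following hold:
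\begin{enumerate}
\item[(G1)] $[n+1]$ contains at most $2n/\ell$ markers, and any $g$ consecutive sites of $[n+1]$ contain a marker;
\item[(G2)] $n+1$ is not a marker, and all checks of $J$ are active.
\end{enumerate}
Indeed, Chebyshev's inequality controls the number of markers. The probability of $g$ consecutive sites without a marker is $O((n/g)e^{-\lfloor g/2\rfloor/\ell})$, which vanishes because $n/g\asymp g/\ell\to\infty$. By the count in Lemma~\ref{lem:layer}, some check of $J$ is inactive with probability at most $n^5/\Lambda\le n^{-2}$.

\paragraph{Step 3: A stable algorithm.}
For disjoint sets of observed sites $A$ and $B$, define
\[
\mathrm{dec}(A,B)=\sum_{i\in A}T_i(\lambda)-\sum_{i\in B}T_i(\lambda),\qquad \lambda=\sum_{i\in A\cup B}U_i .
\]
Note that $\mathrm{dec}(B,A)=-\mathrm{dec}(A,B)$. The algorithm splits its input into runs, and proceeds as follows.
\begin{itemize}
\item With two runs, it predicts $\psi(\mathrm{dec}(A,B))$, where $A$ is the core of the own run and $B$ is the core of the other.
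\item With one run, whose core has at least three segments, it predicts $\psi(\mathrm{dec}(A,B))$, where $B$ is the first segment and $A$ is the part of the core after the second segment.
\item In all other cases, it predicts $0$.
\end{itemize}
The algorithm is symmetric. Since $Y_i=0$, each score equals the prediction.

Call $k\in[n]$ \emph{regular} if $\{k,\dots,k+\tau\}$ contains no marker and lies in a segment $c(k)$ of $J$ other than the first and the last. Under (G1), only $O(g+\tau n/\ell)=o(n)$ indices are not regular.

Assume (G1) and (G2). By \eqref{eq:check}, the test score is $s_{n+1}=h_J$. For regular $k$, consider the fit $\widehat f_k$ that omits $k,\dots,k+\tau$. At $X_{n+1}$, its own run has core $J^+_{c(k)}$ and the other run has core $J^-_{c(k)}$. At $X_k$, these roles are exchanged. Therefore
\begin{equation}\label{eq:scores}
\widehat f_k(X_{n+1})=\psi(\omega_{J,c(k)})=h_J,\qquad s_k=\psi(-\omega_{J,c(k)}).
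\end{equation}
The first identity shows that the algorithm is $(\nu_n,0)$-stable with $\nu_n\to0$.

\paragraph{Step 4: Undercoverage.}
Fix a rational $a\in(0,\alpha)$ and an integer $q\ge2$, and put $x=1/(2q(1-a)+2a)$. Define a symmetric matrix $\pi$, indexed by $\{0,\dots,q\}$, through
\[
\pi(i,i+1)=ax\quad(1\le i<q),\qquad
\pi(i,0)=\begin{cases}(1-a)x,& i\in\{1,q\},\\ (1-2a)x,&1<i<q,\end{cases}
\]
with all entries not determined by these equal to zero. Its entries sum to one, and each row $i\ge1$ sums to $x$.

Partition $(0,1/2)$ into intervals of lengths $\pi(i,j)$, one for each pair $i>j$. Set $\psi=i$ on the interval belonging to $(i,j)$, and $\psi=j$ on its negative. Then $(\psi(\omega),\psi(-\omega))$ has law $\pi$. In particular, $\PP\{\psi(\omega)\ge1\}=qx$, and
\[
\PP\{\psi(-\omega)<i\mid\psi(\omega)=i\}\ge1-a\qquad\text{for all }i\ge1 .
\]

Condition on the markers, the keys and $h_J=i\ge1$. The targets of $J$ are then i.i.d., and by (G1) each of them governs at most $g=o(n)$ scores. By \eqref{eq:scores} and Chebyshev's inequality, the fraction of $k\in[n]$ with $s_k<h_J=\widehat f_k(X_{n+1})$ is at least $1-a-o_{\PP}(1)$. Since $a<\alpha$, we conclude that
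\[
\liminf_n\PP(\Miss)\ge qx=\frac1{2(1-a)+2a/q}.
\]
On the same event, the lower $\alpha$-quantile of the values $\widehat f_k(X_{n+1})-s_k$ is positive. The jackknife+ interval therefore also excludes $Y_{n+1}=0$.

Now let $a\uparrow\alpha$ and $q\to\infty$ sufficiently slowly with $n$. Together with part (a), this gives $\PP(\Miss)\to1/(2(1-\alpha))$.

\paragraph{Step 5: No cyclic embedding.}
Use the layer with $\psi=\one_{(0,1/2)}$. Let $\mathcal E$ be the set of samples that satisfy (G1) and whose decoded values $\mathrm{dec}(J_c^+,J_c^-)$ either all lie in $(0,1/2)$ or all lie in $(1/2,1)$. We call the interval in question the \emph{side} of the sample. By (G2) and \eqref{eq:check}, $\PP(\bZ\in\mathcal E)\to1$. It remains to show that every circular sequence has only $o(n)$ rotations in $\mathcal E$.

Suppose that at least one rotation lies in $\mathcal E$. By (G1), the markers cut the circle into segments of length at most $2g+\tau$, and at most $2\tau n/\ell+2\tau$ rotations omit a marker. For any other rotation, the omitted sites lie in a single circular segment, which we call its \emph{home}. Its core consists of all the other segments.

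Consider two rotations in $\mathcal E$ whose homes are distinct and not adjacent. Decode each of them at the home of the other. The two computations use the same two sets of sites with their roles exchanged, so the results are negatives of each other. The two rotations thus have opposite sides.

There are only two sides, so no three rotations in $\mathcal E$ have pairwise distinct and nonadjacent homes. Among any six segments of a circle, the first, third and fifth are pairwise nonadjacent. Hence at most five segments are homes of rotations in $\mathcal E$. The number of rotations in $\mathcal E$ is at most
\[
5(2g+\tau)+2\tau n/\ell+2\tau=o(n).
\]
So $\mathcal E$ has vanishing probability, uniformly over cyclically exchangeable laws, and $\rho_{\tau_n}(\bZ)\to1$. \qed

\section{Discussion}

For local series, the validity of LWO, cyclic embeddability and $\beta$-mixing of the ergodic components are one and the same property. The price of a finite window is then the power of a single hypothesis test. For general series, there is a second way to fail, which mixing coefficients cannot detect. The data can be cut at any point into nearly independent pieces and still admit no consistent closure into a circle. Our lower bounds use artificial algorithms. They show what stability and mixing can certify, and do not predict the behavior of any particular learner.

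Two questions remain open. First, Corollary~\ref{cor:iff} concerns all admissible windows, including those that grow very slowly. A prescribed choice such as $\tau_n=\sqrt n$ may be valid for a larger class of processes, and we do not characterize that class. Second, the mixing coefficients in Theorem~\ref{thm:general} can be made arbitrarily small, but the construction does not make them zero. We do not know whether stability to one block suffices for every finitely dependent series.

\small
\normalsize

\appendix
\section{Technical lemmas and their proofs}\label{app}

\subsection{Counting rotations that are stable but not covered}

\begin{lemma}\label{lem:count}
Fix a rule and $t,\eta\ge0$. Let $G$ be the set of samples for which at most $\eta^2n$ of the $n$ deletions in Definition~\ref{def:stab} move the test score by more than $t$. Every circular sequence has at most $(\alpha+2\eta)N+\tau+1$ rotations in $\Miss\cap G$.
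\end{lemma}

\begin{proof}
Let $c_i$ be the test score of the rotation at $i$. If $j$ is a training site of that rotation, let $c_{j,i}$ be its LWO score there. This is the score of $z_j$ when training on all sites outside $\{i,\dots,i+\tau\}\cup\{j,\dots,j+\tau\}$. If $j$ occupies position $k$ in the rotation at $i$, then $c_{j,i}$ is also the test score of the rotation at $j$ after the deletion $K=n-\tau-k$. For fixed $j$, distinct $i$ give distinct $K$.

Let $I$ be the set of sites whose rotations lie in $\Miss\cap G$, and put $r=\lfloor\eta N\rfloor+1$. We may assume $|I|>r$. Let $I_0$ consist of $r$ elements of $I$ with the smallest values $c_i$. There are at least $r(|I|-r-\tau)$ pairs $(i,j)\in I_0\times(I\setminus I_0)$ for which $c_{j,i}$ is defined.

Since the rotation at $i$ lies in $\Miss$, each $i$ belongs to at most $\alpha n$ pairs with $c_{j,i}\ge c_i-t$. Every other pair has $c_{j,i}<c_i-t\le c_j-t$. Since the rotation at $j$ lies in $G$, each $j$ belongs to at most $\eta^2n$ pairs of this second kind. Therefore
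\[
r(|I|-r-\tau)\le r\alpha n+\eta^2nN .
\]
Dividing by $r$, and using $\eta N\le r\le\eta N+1$, proves the claim.
\end{proof}

\subsection{Mixing of a single layer}

\begin{lemma}\label{lem:layer}
A layer with parameters $(n,\ell,\Lambda,\psi)$ has $\beta(1)\le3n^7/\Lambda$ and $\beta(4n)=0$.
\end{lemma}

\begin{proof}
Attach the randomness used by a chain to its first site. The observation at $i$ is then a function of i.i.d.\ variables at sites within distance $2n$ of $i$. This proves $\beta(4n)=0$.

For the other claim, we remove site $0$ and compare its two sides. Distinct checks have distinct supports, so given the markers, their addresses agree with probability $1/\Lambda$. At most $n^3$ checks have a chain containing a given site, and so at most $n^4$ have a chain meeting a given chain. Let $\mathcal B$ be the event that some check whose chain contains $0$ is inactive. Then $\PP(\mathcal B)\le n^7/\Lambda$.

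Build a comparison process from the same markers and keys, discarding at the outset all chains that contain $0$. Its observations at negative sites depend only on the markers at sites $i\le0$ and on other randomness attached to negative sites. Its observations at positive sites depend only on randomness attached to positive sites. Its two sides are therefore independent.

Now fix markers and keys outside $\mathcal B$. Checks whose chains avoid $0$ have the same status in both processes. Consider a chain $J$ that contains $0$.
\begin{itemize}
\item If the support of a check $(J,c)$ contains $0$, then its entries at the other sites are independent and uniform, whatever its target. This is because the entry at $0$ can be used to solve \eqref{eq:check}.
\item At most one check of $J$ has a support that avoids $0$, namely the one with $0\in c$. Its target is uniform and independent of the targets of other chains. By the previous point, no other target of $J$ affects the entries away from $0$. Averaging over this one target makes the entries of this check independent and uniform as well.
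\end{itemize}
Thus, outside $\mathcal B$, the two processes have the same conditional law away from site $0$.

The joint law of the two sides of the layer is therefore within $\PP(\mathcal B)$ of a product measure. Each marginal is within $\PP(\mathcal B)$ of the corresponding factor, so $\beta(1)\le3\PP(\mathcal B)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\paragraph{Part (a).}
In the first two cases, $\kappa_{m,\infty}$ almost surely has a density with respect to a fixed probability measure $\mu$ on $\cZ^m$. For countable $\cZ$, take any $\mu$ of full support. For noisy data, take $\mu$ Gaussian. Indeed, the block has a density given $W$ and the noise outside the block, and this remains true under coarser conditioning.

Choose a jointly measurable version $p$ of this density. Under $\PP\otimes\mu$, the density of $\kappa_{m,M}$ is the conditional expectation of $p$ given $\Theta$, the two neighborhoods of length $M$, and the argument of the density. By martingale convergence, it tends to $p$ in $L^1(\PP\otimes\mu)$. This is locality.

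For a Markov chain, $\gamma_m(M,\infty)=0$ once $M$ is at least the order of the chain. For a lift $Z_i=W_{i-L:i}$, a block of length $m\le L$ is determined by its two neighbors. For $m>L$, the coefficient $\gamma_m(M,\infty)$ of $Z$ equals the coefficient $\gamma_{m-L}(M+L,\infty)$ of $W$.

\paragraph{Part (b).}
Let $H_M$ be the expected entropy of $\kappa_{m,M}$. It is nonincreasing in $M$ and lies in $[0,m\log|\cZ|]$. The inequalities of Pinsker and Jensen give $2\gamma_m(M,M')^2\le H_M-H_{M'}$. Telescoping, we obtain
\[
2\sum_{j\ge s}\gamma_m(2^{j-s},2^j)^2\le s\,m\log|\cZ| ,
\]
and the claim follows. \qed

\end{document}
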